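# A Constant-Factor Approximation to the Orthogonal Blind Block Term Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind block term decomposition (BBTD) seeks bases in which a tensor is block diagonal, with block sizes that are not given in advance. The exact problem reduces to linear algebra, but the existing error bound for the approximate problem depends on eigenvalue gaps. We study the approximate problem for arbitrary real tensors of fixed order $N\ge3$ and full multilinear rank, and obtain three results.

1. For orthogonal factor matrices and any feasible number $R$ of terms, a randomized algorithm returns exactly $R$ terms. Its expected squared error is at most $C_N$ times the optimum over all block sizes, plus $\varepsilon\|\mathcal T\|_F^2$. The constant depends only on $N$. In real arithmetic, the running time is polynomial in the dimensions and $1/\varepsilon$.
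2. The spectrum of the BBTD equations, restricted to symmetric matrices and normalized, controls the number of nearly decoupled orthogonal blocks. This is a dimension-free higher-order Cheeger inequality, and its factor $\sqrt{\log k}$ is optimal.
3. If the tensor is balanced, meaning that each unfolding has equal singular values, the guarantee in 1 holds against all nonsingular factor matrices, however ill conditioned.

The main tool is a single tight frame in each mode that nearly aligns all approximate orthogonal block decompositions with its coordinates. It turns the tensor problem into graph partitioning.

## 1 Introduction

A block term decomposition (BTD) writes a tensor as a sum of terms of small multilinear rank (De Lathauwer 2008). With square nonsingular factor matrices, it is a change of basis in each mode that makes the tensor block diagonal. Cai and Li (2021) posed the blind version, in which the block sizes are unknown and one wants as many terms as possible. They solved the exact problem through the linear equations

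$$\mathcal T\times_1Z^{(1)}=\cdots=\mathcal T\times_NZ^{(N)}. \tag{1}$$

A tensor of measured data is rarely exactly decomposable. Consider multidimensional independent component analysis (Cardoso 1998). After whitening, one looks for a rotation, and a grouping of the rotated coordinates, that make the cross-cumulants between groups small. These cross-cumulants form the off-block-diagonal part of a symmetric tensor. The task is to minimize its norm over both the rotation and the group sizes.

If the bases were known, this would be a cut problem on the squared entries. The difficulty is that different approximate decompositions may need different bases, since approximate solutions of (1) need not commute. We show that from order three onward this difficulty costs only a constant factor.

**Related Work.** The solution space of (1) is known as the centroid. Brooksbank, Kassabov, and Wilson (2024) use related equations to find other sparsity patterns. Canino, Flavi, and Jelisiejew (2025) use the centroid to describe limits of direct sums.

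For inexact data, Theorem 4 of Cai and Li (2021) bounds the error in terms of the residual in (1), a gap between eigenvalue clusters, and the conditioning of the computed factors. It does not compare the error with the optimum. Maehara and Murota (2011) give error control for joint block diagonalization of matrices. Iterative methods for tensors include those of Tichavský, Phan, and Cichocki (2014) and Li, Wang, and Yang (2026). We know of no earlier dimension-free approximation ratio for the blind problem.

Higher-order Cheeger inequalities for graphs are due to Lee, Oveis Gharan, and Trevisan (2014) and Louis et al. (2012); see also Li (2026). Hastings (2007) proved a two-way inequality for quantum channels.

Our frame theorem is a quantitative form of a principle from quantum theory, that information held redundantly by several parties is classical (Barnum et al. 1996; Riedel 2017; Ollivier 2022). Its proof tests an eigenvalue equation against a product vector with no single excitations, as in Brueckner's method (Nesbet 1958). Our orthogonalization lemma adapts an argument of de la Salle (2022).

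**Our Contribution.** Theorem 1 constructs the frames. Theorem 2 gives the approximation algorithm for orthogonal factors, with no assumption on noise, gaps or genericity. Theorem 3 transfers spectral graph theory to tensors. Theorem 4 removes the orthogonality restriction for balanced tensors.

**Organization.** Section 2 formulates the problem. Section 3 builds the frames and the rounding tools. Section 4 proves the main results, and Section 5 treats coupled and nonorthogonal factors. Section 6 gives examples, and Section 7 concludes.

**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We abbreviate $\mathcal T\times_nZ^{(n)}$ to $Z^{(n)}\mathcal T$. The identity is $\mathbf I$, the diagonal matrix of a function $f$ is $D_f$, and $[A,B]=AB-BA$. Projections are orthogonal. A *resolution* is a family of mutually orthogonal projections with sum $\mathbf I$.

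The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $N$. Running times count real arithmetic operations, elementary functions, random draws and symmetric eigendecompositions.

## 2 Preliminary

Throughout, $N\ge3$ is fixed, $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_N}$ has full multilinear rank, $\|\mathcal T\|=1$, and $d=\max_nI_n$. Let $T_{(n)}$ be the mode-$n$ unfolding, and put $\Sigma_n=(T_{(n)}T_{(n)}^T)^{1/2}\succ0$. Then $\|\mathcal T\times_nX\|=\|X\Sigma_n\|$.

**Definition 1.** A *tuple* is a list $Z=(Z^{(1)},\dots,Z^{(N)})$ of symmetric matrices, one for each mode. Put $\|Z\|^2=\sum_n\|Z^{(n)}\|^2$ and

$$E(Z)=\sum_{m<n}\|Z^{(m)}\mathcal T-Z^{(n)}\mathcal T\|^2,\qquad \operatorname{vol}(Z)=(N-1)\sum_n\|Z^{(n)}\mathcal T\|^2 .$$

Thus $E$ is the squared residual of (1).

**Definition 2.** An *orthogonal $R$-term decomposition* consists of tuples $P_1,\dots,P_R$ that form, in each mode, a resolution with no zero member. Its error is

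$$\operatorname{err}(P)=\Big\|\mathcal T-\sum_rP_r^{(1)}\cdots P_r^{(N)}\mathcal T\Big\|^2 .$$

For $R\le\min_nI_n$, let $\operatorname{opt}_R$ be the least such error, over all block sizes.

In bases adapted to $P$, the error is the squared norm of the off-block-diagonal part of the core. The squared norms of all blocks of the core form a probability distribution on labels $(r_1,\dots,r_N)$. The error is the probability that the labels are not all equal, while $\sum_rE(P_r)=2\sum_{m<n}\Pr(r_m\ne r_n)$. Hence

$$\operatorname{err}(P)\asymp\sum_rE(P_r), \tag{2}$$

even if some of the projections are zero.

We address three questions.

- **Q1.** How well can $\operatorname{opt}_R$ be approximated in polynomial time?
- **Q2.** What do the small eigenvalues of $E$ say about the number of terms?
- **Q3.** When can nonorthogonal factors do much better?

**Definition 3.** A *frame* in mode $n$ is a matrix $\Phi_n$ with nonzero columns $\phi_y$, $y\in V_n$, such that $\Phi_n\Phi_n^T=\mathbf I$. Given a frame in each mode, put

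$$\widetilde{\mathcal T}=\mathcal T\times_1\Phi_1^T\cdots\times_N\Phi_N^T .$$

Its squared entries form a distribution on $(y_1,\dots,y_N)$. The *graph* $G$ of the frames has vertex set $V_1\sqcup\dots\sqcup V_N$. For $m\ne n$, it joins $y\in V_m$ to $y'\in V_n$ with weight $\Pr(y_m=y,\ y_n=y')$.

For a function $f$ on the vertices, put

$$E_G(f)=\sum_{m<n}\mathbb E\,(f(y_m)-f(y_n))^2,\qquad \operatorname{vol}_G(f)=(N-1)\sum_n\mathbb E f(y_n)^2 .$$

For an indicator $1_B$, these are the usual $\operatorname{cut}(B)$ and $\operatorname{vol}(B)$.

In one mode, with its index omitted, we measure how far $Z$ is from acting as $f$ by

$$\Delta(Z,f)=Z\Phi-\Phi D_f,\qquad \delta(Z,f)=\sum_y\|(Z-f(y)\mathbf I)\Sigma\phi_y\|^2 .$$

For a tuple, $\delta$ is summed over the modes. It is minimized by the function $f_Z$ whose value at $y\in V_n$ is the Rayleigh quotient of $Z^{(n)}$ at $\Sigma_n\phi_y$. The map $Z\mapsto f_Z$ is linear.

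In the other direction, define the tuple $M_f$ by $M_f^{(n)}=\Phi_nD_f\Phi_n^T$, and write $M_B$ when $f=1_B$.

**Lemma 1.** *If $XX^T=\Sigma^2$ with $\Sigma\succ0$, and $Z,Y$ are symmetric, then $\|[Z,\Sigma]\|^2\le2\|ZX-XY\|^2$.*

*Proof.* Write $X=\Sigma\Phi$ with $\Phi\Phi^T=\mathbf I$. Then $K=(ZX-XY)\Phi^T$ equals $Z\Sigma-\Sigma Y'$ for a symmetric $Y'$. In an eigenbasis of $\Sigma$, with eigenvalues $s_i$,

$$(s_j^2-s_i^2)z_{ij}=s_jk_{ij}-s_ik_{ji}.$$

So $(s_j-s_i)^2z_{ij}^2\le k_{ij}^2+k_{ji}^2$. Sum over $i$ and $j$. ∎

Take $X=\Sigma\Phi$ and $Y=D_f$. Since $Z\Sigma\Phi-\Sigma\Phi D_f=[Z,\Sigma]\Phi+\Sigma\Delta$, we obtain

$$\|[Z,\Sigma]\|^2\le2\delta(Z,f),\qquad \|\Sigma\Delta(Z,f)\|^2\le6\delta(Z,f). \tag{3}$$

**Lemma 2.** *The following hold for any frames, any tuple $Z$ and any function $f$.*

*(a) The squares of $E(Z)^{1/2}-E_G(f)^{1/2}$ and of $\operatorname{vol}(Z)^{1/2}-\operatorname{vol}_G(f)^{1/2}$ are both $\lesssim\sum_n\|\Sigma_n\Delta_n(Z,f)\|^2$.*

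*(b) In each mode, $\|\Sigma_n\Delta_n(M_f,f)\|^2\le E_G(f)$. Moreover, $\delta(M_f,f)\lesssim E_G(f)$.*

*Proof.* Multiplication by all the $\Phi_n^T$ is an isometry. It sends $Z^{(n)}\mathcal T$ to a tensor at distance $\|\Sigma_n\Delta_n\|$ from $D_f^{(n)}\widetilde{\mathcal T}$. The triangle inequality gives (a).

The projection $\Pi^{(n)}=\Phi_n^T\Phi_n$ fixes $D_f^{(m)}\widetilde{\mathcal T}$ for $m\ne n$. Therefore

$$\|\Sigma_n\Delta_n(M_f,f)\|=\|(\mathbf I-\Pi^{(n)})(D_f^{(n)}-D_f^{(m)})\widetilde{\mathcal T}\|\le E_G(f)^{1/2}.$$

By (a), $E(M_f)\lesssim E_G(f)$. Lemma 1 with $X=T_{(n)}$ gives $\|[M_f^{(n)},\Sigma_n]\|^2\le2E(M_f)$. The identity preceding (3) now bounds $\delta(M_f,f)$. ∎

## 3 From Tensors to Graphs

### 3.1 Existence and Computation of Frames

By Lemma 2, for any frames, a function with small $E_G$ gives an approximate solution of (1). For suitable frames the converse holds too, for all approximate solutions at once.

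**Theorem 1.** *There are frames with $O(d^4)$ columns such that*

$$\delta(Z,f_Z)\le\frac{E(Z)}{N-2}\qquad\text{for every tuple }Z. \tag{4}$$

*For $\gamma>0$, frames with $O(d^4)$ columns that satisfy $\delta(Z,f_Z)\le2E(Z)+\gamma\|Z\|^2$ for every $Z$ can be computed in time polynomial in $d$ and $1/\gamma$.*

The proof rests on a dual statement. For unit vectors $u=(u_1,\dots,u_N)$, define the quadratic form

$$\operatorname{var}_u(Z)=\sum_n\|(\mathbf I-u_nu_n^T)Z^{(n)}u_n\|^2 .$$

**Lemma 3.** *Let $Z_1,\dots,Z_q$ and $W$ be tuples. On the space of tensors, define the symmetric operator*

$$L=\sum_a\sum_{m<n}\big(Z_a^{(m)}-Z_a^{(n)}\big)^2+\sum_nW^{(n)} .$$

*There are unit vectors $u$ such that*

$$(N-2)\sum_a\operatorname{var}_u(Z_a)+\sum_nu_n^TW^{(n)}u_n\le\lambda_{\min}(L). \tag{5}$$

*Vectors satisfying (5) up to an additive error $\beta(\sum_a\|Z_a\|^2+\|W\|)$ can be found in time polynomial in $d$, $q$ and $1/\beta$.*

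*Proof.* Let $\mathcal G$ be a unit eigenvector of $L$ for $\lambda=\lambda_{\min}(L)$. Choose unit vectors that maximize $\sigma=\langle\mathcal G,\mathcal U\rangle$, where $\mathcal U=u_1\circ\cdots\circ u_N$. Then $\sigma>0$.

For $x_n\perp u_n$, let $\mathcal U[x_n]$ and $\mathcal U[x_m,x_n]$ denote $\mathcal U$ with the indicated factors replaced. By maximality,

$$\langle\mathcal G,(u_1+tx_1)\circ\cdots\circ(u_N+tx_N)\rangle\le\sigma\prod_n(1+t^2\|x_n\|^2)^{1/2}.$$

Comparing terms of first and second order gives

$$\langle\mathcal G,\mathcal U[x_n]\rangle=0,\qquad 2\sum_{m<n}\langle\mathcal G,\mathcal U[x_m,x_n]\rangle\le\sigma\sum_n\|x_n\|^2. \tag{6}$$

Write $Z_a^{(n)}u_n=z_{an}u_n+x_{an}$ with $x_{an}\perp u_n$. Put $v=\sum_{a,n}\|x_{an}\|^2=\sum_a\operatorname{var}_u(Z_a)$. Only the cross terms of $L$ change two factors, so

$$L\mathcal U=\langle\mathcal U,L\mathcal U\rangle\,\mathcal U+\sum_n\mathcal U[b_n]-2\sum_a\sum_{m<n}\mathcal U[x_{am},x_{an}]$$

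for some $b_n\perp u_n$ with $\|b_n\|\le\|L\|_2$. Take the inner product with $\mathcal G$ and use (6). This yields $\lambda\sigma\ge\sigma\langle\mathcal U,L\mathcal U\rangle-\sigma v$. Since

$$\langle\mathcal U,L\mathcal U\rangle=(N-1)v+\sum_a\sum_{m<n}(z_{am}-z_{an})^2+\sum_nu_n^TW^{(n)}u_n,$$

inequality (5) follows.

Only (6) was used, so a global maximizer is not needed. Start at a largest entry of $\mathcal G$ in absolute value, with signs chosen so that $\sigma\ge d^{-N/2}$. Both conditions in (6) can be tested by linear algebra.

Suppose that one of them fails by more than $\eta\in(0,1)$ at some $x$ with $\sum_n\|x_n\|^2=1$. If it is the first, optimizing $u_n$ alone increases $\sigma$ by at least $\eta^2/2$. If it is the second, move to $u\pm c\eta x$ and normalize. Here $c$ is a small constant, and the sign makes the linear term nonnegative. This increases $\sigma$ by $\gtrsim\eta^3$.

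After $O(\eta^{-3})$ steps, (6) holds up to $\eta$. The calculation above then proves (5) with error $O(\eta d^{N/2})(\sum_a\|Z_a\|^2+\|W\|)$. ∎

*Proof of Theorem 1.* We use the approachability iteration of Blackwell (1956). Identify quadratic forms on tuples with symmetric matrices, and put

$$\xi(u)=\big((N-2)\operatorname{var}_u-E,\ (u_nu_n^T-\Sigma_n^2)_n\big).$$

Its norm is at most some $K=O(d)$. Let $\mathcal C$ be the cone of pairs $(A,0)$ with $A\preceq0$.

Suppose that $k$ points have been chosen. Let $s_k$ be the sum of their images under $\xi$, and let $\eta_k$ be $s_k$ minus its nearest point in $\mathcal C$. The first component of $\eta_k$ is positive semidefinite, so $\eta_k=(\sum_aZ_a\otimes Z_a,W)$ for some tuples. They satisfy $\sum_a\|Z_a\|^2+\|W\|\lesssim d\|\eta_k\|$.

The inner product $\langle\eta_k,\xi(u)\rangle$ is the left side of (5) minus $\langle\mathcal T,L\mathcal T\rangle$. After rescaling $\beta$, Lemma 3 therefore supplies a next point with $\langle\eta_k,\xi(u)\rangle\le\beta\|\eta_k\|$. Thus

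$$\|\eta_{k+1}\|^2\le\|\eta_k+\xi(u)\|^2\le(\|\eta_k\|+\beta)^2+K^2 .$$

By induction, $\operatorname{dist}(s_k/k,\mathcal C)\le\beta+K/\sqrt k$.

It follows that the compact convex hull of the points $\xi(u)$ meets $\mathcal C$. By Carathéodory's theorem, some convex combination $\sum_yp_y\xi(u_y)$ of $O(d^4)$ points lies in $\mathcal C$. Let $\Psi_n$ have columns $\sqrt{p_y}\,u_{y,n}$. Then $\Psi_n\Psi_n^T=\Sigma_n^2$, so $\Phi_n=\Sigma_n^{-1}\Psi_n$ is a frame. Moreover, $\delta(Z,f_Z)=\sum_yp_y\operatorname{var}_{u_y}(Z)$, which proves (4).

For the algorithm, stop when the distance is at most $\gamma'$. Reduce the support to $O(d^4)$ points, with the same average, by eliminating affine dependencies. Take polar decompositions $\Psi_n=\Sigma_n'\Phi_n$ with $\Phi_n\Phi_n^T=\mathbf I$, padding $\Psi_n$ with zero columns if necessary. Discard any zero columns of $\Phi_n$.

Since $\|\Sigma_n'^2-\Sigma_n^2\|\le\gamma'$, operator monotonicity of the square root gives $\|\Sigma_n'-\Sigma_n\|^2\le d\gamma'$. Use $f(y)=u_{y,n}^TZ^{(n)}u_{y,n}$, with $f=0$ on padded columns. As $|f|\le\|Z^{(n)}\|_2$ on $V_n$,

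$$\delta(Z,f_Z)\le\delta(Z,f)\le2\big(E(Z)+\gamma'\|Z\|^2\big)+8d\gamma'\|Z\|^2 .$$

Take $\gamma'=\gamma/(10d)$. ∎

**Remark 1.** Order three is necessary. For the matrix $\mathbf I/\sqrt d$ with $d\ge2$, every pair $(Z,Z)$ has $E=0$, and symmetric matrices have no common eigenvector.

### 3.2 Separating the Singular Values

The singular values of an unfolding may range over many scales. We now arrange that each frame vector belongs to a single scale. The scales are separated by random subspaces that nearly commute with every approximate solution of (1). One mode is fixed in this subsection.

**Lemma 4.** *Let $\Psi$ be a real matrix. Draw a set $Y$ of its columns with probability proportional to $\det(\Psi_Y^T\Psi_Y)$, and let $K$ project onto their span. Then $\mathbb EK=\Psi\Psi^T(\mathbf I+\Psi\Psi^T)^{-1}$. For every symmetric $Z$ and every $f$, with $\Gamma=Z\Psi-\Psi D_f$,*

$$\mathbb E\|(\mathbf I-K)ZK\|^2\le\big\|(\mathbf I+\Psi\Psi^T)^{-1/2}\,\Gamma\,(\mathbf I+\Psi^T\Psi)^{-1/2}\big\|^2. \tag{7}$$

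The formula for $\mathbb EK$ is known (Dereziński, Khanna, and Mahoney 2020).

*Proof.* For $t\in\mathbb C$, put $\Psi(t)=\Psi+t\Gamma$ and $g_Y(t)=\det(\Psi_Y(t)^*\Psi_Y(t))$. Then $g=\sum_Yg_Y=\det(\mathbf I+\Psi(t)^*\Psi(t))$. Let $\partial,\bar\partial$ be the Wirtinger derivatives at $t=0$.

If $g_Y(0)=0$, then $\partial g_Y=0$ and $\partial\bar\partial g_Y\ge0$, because $g_Y\ge0$. Consequently $\partial\log g=\mathbb E\,\partial\log g_Y$, and

$$\partial\bar\partial\log g\ \ge\ \mathbb E\,\partial\bar\partial\log g_Y+\mathbb E|\partial\log g_Y|^2-|\mathbb E\,\partial\log g_Y|^2\ \ge\ \mathbb E\,\partial\bar\partial\log g_Y .$$

For $f=0$, the first identity reads $\operatorname{tr}(Z\Psi(\mathbf I+\Psi^T\Psi)^{-1}\Psi^T)=\mathbb E\operatorname{tr}(ZK)$. This determines $\mathbb EK$.

For $A$ of full column rank with pseudoinverse $A^+$, differentiation gives

$$\partial\bar\partial\log\det\big((A+tB)^*(A+tB)\big)=\operatorname{tr}\big((A^TA)^{-1}B^T(\mathbf I-AA^+)B\big).$$

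With $A=\Psi_Y$ and $B=\Gamma_Y$, this equals $\|(\mathbf I-K)ZK\|^2$. With $A=\binom{\Psi}{\mathbf I}$ and $B=\binom{\Gamma}{0}$, it equals the right side of (7). ∎

**Definition 4.** A frame is *graded* by a resolution $(H_j)_{j\in\mathbb Z}$ if each frame vector lies in the range of some $H_j$, and $\widehat\Sigma=\sum_j2^jH_j$ satisfies

$$\tfrac18\Sigma^2\preceq\widehat\Sigma^2\preceq5\Sigma^2 .$$

A frame vector in the range of $H_j$ has *level* $j$ and *weight* $w_y=4^j$. Put

$$\widehat\delta(Z,f)=\sum_yw_y\|(Z-f(y)\mathbf I)\phi_y\|^2 .$$

**Lemma 5.** *Given a frame, one can sample in polynomial time a resolution $(H_j)$ such that the nonzero vectors $H_j\phi_y$ form a graded frame. Extend each function $f$ by giving $H_j\phi_y$ the value $f(y)$. Then $\mathbb E\,\widehat\delta(Z,f)\lesssim\delta(Z,f)$ for every symmetric $Z$ and every $f$, where $\delta$ refers to the original frame.*

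*Proof.* Let $\alpha_j(x)$ equal $0$ for $x\le2^j$, equal $\pi/2$ for $x\ge2^{j+1}$, and be linear in between. Put $C_j=\cos\alpha_j(\Sigma)$, $S_j=\sin\alpha_j(\Sigma)$ and $\Delta=\Delta(Z,f)$. We first construct a random projection $K_j$, not depending on $Z$ or $f$, with

$$\mathbb EK_j=S_j^2,\qquad \mathbb E\|(\mathbf I-K_j)ZK_j\|^2\le2\|C_jZS_j-S_jZC_j\|^2+2\|S_j\Delta\|^2. \tag{8}$$

If $C_j$ is invertible, apply Lemma 4 to $\Psi=C_j^{-1}S_j\Phi$. Here $(\mathbf I+\Psi\Psi^T)^{-1/2}=C_j$. The contraction $J=(\mathbf I+\Psi^T\Psi)^{-1/2}$ satisfies $\Phi J=C_j\Phi$. Thus

$$C_j\Gamma J=(C_jZS_j-S_jZC_j)\Phi+S_j\Delta J,$$

which proves (8). The set $Y$ is the determinantal process with marginal kernel $\Phi^TS_j^2\Phi$. It can be sampled in polynomial time (Hough et al. 2006).

If $C_j$ is singular, replace the angle $\pi/2$ by $\pi/2-\eta$ and let $\eta\to0$. The law of $Y$ is continuous in its kernel. For fixed $Y$, the span is the image of a fixed subspace $U$ under a map that stretches $\ker C_j$ by a factor tending to infinity. It converges to the direct sum of $U\cap(\ker C_j)^\perp$ and the projection of $U$ onto $\ker C_j$. This limit is computable, and (8) passes to it.

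The identity $\mathbb EK_j=S_j^2$ forces $1_{\{\Sigma\ge2^{j+1}\}}\preceq K_j\preceq1_{\{\Sigma>2^j\}}$. So the $K_j$ are nested, and at most $d$ of them are random. The differences $H_j=K_{j-1}-K_j$ form a resolution, and

$$H_j\preceq1_{\{2^{j-1}<\Sigma<2^{j+1}\}} .$$

This gives $\widehat\Sigma^2\preceq5\Sigma^2$. The vectors $\Sigma H_jx$ with $j$ of the same parity are orthogonal. Hence $\|\Sigma x\|^2\le2\sum_j\|\Sigma H_jx\|^2\le8\|\widehat\Sigma x\|^2$, and the new frame is graded.

In an eigenbasis of $\Sigma$, the $(i,k)$ entry of $C_jZS_j-S_jZC_j$ is $z_{ik}\sin(\alpha_j(s_k)-\alpha_j(s_i))$. Also,

$$\sum_j2^j|\alpha_j(s_k)-\alpha_j(s_i)|=\tfrac\pi2|s_k-s_i|,\qquad \sum_j4^jS_j^2\preceq\tfrac43\Sigma^2 .$$

Summing (8) with weights $4^j$ therefore gives

$$\mathbb E\sum_j4^j\|[Z,K_j]\|^2\lesssim\|[Z,\Sigma]\|^2+\|\Sigma\Delta\|^2 .$$

Finally, $\widehat\delta(Z,f)=\sum_j4^j\|[Z,H_j]\Phi+H_j\Delta\|^2$, and (3) completes the proof. ∎

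We record three facts about a graded frame, with $\Delta$, $M_B$ and cuts now taken in that frame. First, $\widehat\delta$ is $\delta$ with $\widehat\Sigma$ in place of $\Sigma$. So (3) gives

$$\|\Sigma\Delta(Z,f)\|^2\le48\,\widehat\delta(Z,f). \tag{9}$$

Second, $M_B$ commutes with every $H_j$. Put $M_{B,j}=H_jM_B$. Expanding the squares gives

$$\widehat\delta(Z,1_B)=\|(Z-M_B)\widehat\Sigma\|^2+\operatorname{leak}(B), \tag{10}$$

where

$$\operatorname{leak}(B)=\sum_j4^j\operatorname{tr}(M_{B,j}-M_{B,j}^2)=\sum_{y\in B,\ y'\notin B}w_y\langle\phi_y,\phi_{y'}\rangle^2 .$$

Third, take $Z=M_B$ in (10) and apply Lemma 2(b). In each mode,

$$\operatorname{leak}(B)=\|\widehat\Sigma\Delta(M_B,1_B)\|^2\le5\operatorname{cut}(B). \tag{11}$$

### 3.3 Rounding to Orthogonal Projections

**Lemma 6.** *Let $M_1,\dots,M_k$ be positive semidefinite matrices on $\mathbb R^q$ with $\sum_rM_r\preceq\mathbf I$. Put $\ell_r=\operatorname{tr}(M_r-M_r^2)$. The following can be computed in polynomial time.*

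*(a) For given weights $a_r>0$, mutually orthogonal projections $Q_r$ with*

$$\sum_ra_r\|Q_r-M_r\|^2\le12\sum_ra_r\ell_r .$$

*(b) If $\sum_rM_r=\mathbf I$ and $\mathcal R$ is a set of at most $q$ indices, a resolution $(Q_r)$ with $Q_r\ne0$ for all $r\in\mathcal R$ and*

$$\sum_r\|Q_r-M_r\|^2\lesssim\sum_r\ell_r+\sum_{r\in\mathcal R}(1-\|M_r\|_2).$$

*Proof.* List the eigenpairs $(s_i,v_i)$ of all the $M_r$. Give each the weight $a_i$ of its matrix. Let $\mathcal K$ be any set of at most $q$ eigenpairs.

The matrix with columns $\sqrt{s_i}\,v_i$, $i\in\mathcal K$, is a contraction. A linear functional on contractions of this shape attains its maximum at a matrix with orthonormal columns, found by polar decomposition. So there are orthonormal vectors $u_i$ such that the numbers $c_i=\langle u_i,v_i\rangle$ satisfy $\sum_{\mathcal K}a_ic_i\ge\sum_{\mathcal K}a_is_i$.

Let $Q_r$ project onto those $u_i$ whose eigenpairs come from $M_r$. Then $\operatorname{tr}(Q_rM_r)$ is at least the sum of the corresponding $s_ic_i^2$. Since $1-2sc^2+s^2\le(1-s)+4(1-c)$ for $s\in[0,1]$ and $|c|\le1$,

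$$\sum_ra_r\|Q_r-M_r\|^2\le5\sum_{i\in\mathcal K}a_i(1-s_i)+\sum_{i\notin\mathcal K}a_is_i. \tag{12}$$

Call an eigenpair *large* if $s_i>1/2$. Put $\mu=\sum_ia_i\min(s_i,1-s_i)$, so that $\mu\le2\sum_ra_r\ell_r$.

For (a), let $\mathcal K$ consist of the large eigenpairs. If there are $q+m$ of them with $m>0$, delete the $m$ of least weight. The numbers $1-s_i$ over the large pairs lie in $[0,1]$ and sum to at least $m$. So the deleted weight is at most $\mu$, and (12) is at most $6\mu$.

For (b), use unit weights. Since $\sum_is_i=q$, the number of large pairs differs from $q$ by at most $\mu$. Start with the large pairs. Add a top eigenpair of each $M_r$ with $r\in\mathcal R$ and $\|M_r\|_2\le1/2$. This makes $b\le2\sum_{\mathcal R}(1-\|M_r\|_2)$ additions.

Now add or delete at most $\mu+b$ pairs to reach $|\mathcal K|=q$, keeping one for each $r\in\mathcal R$. Each change increases the right side of (12) by at most 5. ∎

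## 4 Approximate BBTD

### 4.1 Computing a Solution

The following theorem answers **Q1**.

**Theorem 2.** *Let $\mathcal T$ be a real unit tensor of fixed order $N\ge3$ and full multilinear rank. Let $2\le R\le\min_nI_n$ and $\varepsilon>0$. In time polynomial in $d$ and $1/\varepsilon$, Algorithm 1 returns an orthogonal $R$-term decomposition $Q$ with*

$$\mathbb E\operatorname{err}(Q)\le C_N\operatorname{opt}_R+\varepsilon,$$

*where $C_N$ depends only on $N$.*

We use one graph algorithm. In a weighted graph with at least $R$ designated terminals, a *Steiner $R$-cut* is a partition of the vertices into $R$ parts, each containing a terminal. Its cost is the weight of the edges between parts. A Steiner $R$-cut of at most twice the minimum cost can be computed in polynomial time from a Gomory–Hu tree (Chekuri, Guha, and Naor 2006).

**Algorithm 1** (BBTD by graph cuts)

*Input:* $\mathcal T$, $R$, $\varepsilon$. *Output:* an orthogonal $R$-term decomposition.

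1. Compute frames by Theorem 1 with $\gamma=c\varepsilon/d$, for a small constant $c$.
2. Replace them by graded frames (Lemma 5), and form the graph of the graded frames.
3. In each mode $n$, draw a set $Y_n$ of $I_n$ frame vectors, with probability equal to their squared determinant.
4. For each $y\in Y_n$, add a terminal $y^*$. Join it to every $y'\in V_n$ with weight $w_y\langle\phi_y,\phi_{y'}\rangle^2/\|\phi_y\|^2$.
5. For each $n$, compute a 2-approximate Steiner $R$-cut of the enlarged graph for the terminals of mode $n$. Let $\mathcal B$ be the common refinement of these $N$ partitions.
6. Round $\mathcal B$ by Lemma 6(b) and regroup into $R$ terms, as in Steps 3 and 4 below.

Line 3 samples a determinantal process, which includes $y$ with probability $\|\phi_y\|^2$ (Hough et al. 2006). The sampled vectors form a basis. The terminal $y^*$ has degree $w_y$, which we call its weight. The next lemma will show that the terminals seldom miss an optimal block.

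**Lemma 7.** *Let $F$ and $\Gamma$ be real $m\times q$ matrices with $F^TF=\mathbf I$. Draw a set $Y$ of $q$ rows with probability $\det(F_Y)^2$. Then*

$$\mathbb E\dim\ker(F-\Gamma)_Y\le e\|\Gamma\|^2 .$$

*Proof.* The polynomial $\pi_Y(t)=\det(\mathbf I-tF_Y^{-1}\Gamma_Y)$ satisfies $\pi_Y(0)=1$. It vanishes at $t=1$ to order at least $\dim\ker(F-\Gamma)_Y$. By Jensen's formula, this dimension is at most the average of $\log|\pi_Y(t)|^2$ over the circle $|t|^2=e$.

On that circle, concavity of the logarithm and the Cauchy–Binet formula give

$$\mathbb E\log|\pi_Y(t)|^2\le\log\det\big((F-t\Gamma)^*(F-t\Gamma)\big)\le e\|\Gamma\|^2-2\operatorname{Re}(t)\langle F,\Gamma\rangle .$$

The second inequality is $\log\det A\le\operatorname{tr}(A-\mathbf I)$. The last term averages to zero. ∎

*Proof of Theorem 2.* Let $P$ be an optimal decomposition.

*Step 1: $P$ gives a cheap partition of the graph.* Label each graded frame vector by an index $\ell(y)$ that maximizes $\|P_r\phi_y\|$ in its mode. Let $A_r$ be the set of vertices with label $r$. Summing over all modes, put

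$$\Lambda=\sum_yw_y\|(\mathbf I-P_{\ell(y)})\phi_y\|^2 .$$

For a unit vector $u$, let $q_r=\|P_ru\|^2$. For any real numbers $t_r$,

$$1-\max_rq_r\le\sum_rq_r(1-q_r)\le\sum_r\|(P_r-t_r\mathbf I)u\|^2 .$$

Thus $\Lambda\le\sum_r\widehat\delta(P_r,f_{P_r})$, where $f_{P_r}$ is taken from the frames of Line 1. Lemma 5, Theorem 1 and (2) give

$$\mathbb E\Lambda\lesssim\operatorname{opt}_R+\gamma d. \tag{13}$$

Also, $\sum_r\widehat\delta(P_r,1_{A_r})=2\Lambda$. By (9) and Lemma 2(a), $\sum_r\operatorname{cut}(A_r)\lesssim\operatorname{opt}_R+\Lambda$.

*Step 2: every part can be given a terminal of every mode.* Condition on the graded frames. First place each terminal $y^*$ in the part $A_{\ell(y)}$. The expected weight of cut terminal edges is the sum of $\operatorname{leak}(A_r)$ over all $r$ and all modes. By (10), this is at most $2\Lambda$.

Fix a mode $n$, and suppose that $r_0$ parts have no terminal of this mode. Reserve one heaviest terminal of this mode in each other part, and call the remaining ones *spare*. There are $I_n-(R-r_0)\ge r_0$ spare terminals. Move the $r_0$ lightest of them, one to each part that has none. The cost increases by at most their total weight.

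For $\theta>0$, let $a_\theta$ count the terminals of weight at most $\theta$. Let $b_\theta$ count the distinct labels among the heavier terminals. There are $a_\theta-(R-r_0-b_\theta)$ spare terminals of weight at most $\theta$. So exactly $(R-a_\theta-b_\theta)_+$ moved terminals have weight greater than $\theta$.

Choose an orthonormal basis $v_1,\dots,v_{I_n}$ with $v_r$ in the range of $P_r^{(n)}$ for $r\le R$. Put $F_{yi}=\langle\phi_y,v_i\rangle$. Let $\Gamma_\theta$ keep the entries $F_{yr}$ with $r\le R$, $r\ne\ell(y)$ and $w_y>\theta$, and be zero elsewhere.

In the first $R$ columns of $F-\Gamma_\theta$, a row with $w_y>\theta$ is supported on column $\ell(y)$. On the rows $Y_n$, these columns therefore have rank at most $a_\theta+b_\theta$. By Lemma 7, the expected moved weight is

$$\int_0^\infty\mathbb E(R-a_\theta-b_\theta)_+\,d\theta\le e\int_0^\infty\|\Gamma_\theta\|^2\,d\theta\le e\Lambda .$$

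After this is done in every mode, the partition is feasible for all $N$ Steiner problems. The cost $\kappa$ of $\mathcal B$ is at most $2N$ times its cost. With (13),

$$\mathbb E\kappa\lesssim\operatorname{opt}_R+\gamma d. \tag{14}$$

*Step 3: rounding.* In each mode, select $R$ terminals that lie in distinct parts of $\mathcal B$. Let $\mathcal R_j$ be the set of parts whose selected terminal has level $j$. The sampled vectors are linearly independent, so $|\mathcal R_j|\le\operatorname{rank}H_j$. If a selected terminal $y^*\in B$ has level $j$, then

$$4^j(1-\|M_{B,j}\|_2)\le w_y\Big(1-\frac{\phi_y^TM_{B,j}\phi_y}{\|\phi_y\|^2}\Big).$$

The right side is the weight of the cut edges at $y^*$.

Apply Lemma 6(b) on the range of each $H_j$, to the matrices $M_{B,j}$ and the set $\mathcal R_j$. Sum the resulting projections over $j$. We get a resolution $(Q_B)_{B\in\mathcal B}$ in each mode, with at least $R$ nonzero members.

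By (10) and (11), $\sum_B\widehat\delta(Q_B,1_B)\lesssim\kappa$. Then (9) and Lemma 2(a) give $\sum_BE(Q_B)\lesssim\kappa$. By (2), the error of these resolutions is $\lesssim\kappa$.

*Step 4: exactly $R$ terms.* Call $B$ *full* if $Q_B^{(n)}\ne0$ for every $n$. Only full parts contribute diagonal blocks. If there are at least $R$ full parts, keep $R-1$ of them and merge everything else into one term.

If there are $R_0<R$ full parts, the other parts span at least $R-R_0$ dimensions in each mode. Split that span into any $R-R_0$ nonzero orthogonal subspaces. Neither operation increases the error. The theorem follows from (14). ∎

**Remark 2.** The error of the output is computable, so repetition turns the bound in expectation into one with high probability. Running the algorithm for every $R$ then addresses the original objective of maximizing the number of terms. For any tolerance $\eta$, it finds a decomposition of error $O(\eta+\varepsilon)$ with at least as many terms as any orthogonal decomposition of error at most $\eta$.

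### 4.2 The Spectrum and the Number of Terms

We turn to **Q2**. Let $0=\lambda_1(\mathcal T)\le\lambda_2(\mathcal T)\le\cdots$ be the eigenvalues of the quadratic form $E$ relative to $\operatorname{vol}$. Define $\lambda_k(G)$ from $E_G$ and $\operatorname{vol}_G$ in the same way; these are the normalized Laplacian eigenvalues. All lie in $[0,2]$. We set $\lambda_k=2$ when $k$ exceeds the dimension.

For a tuple $P$ of nonzero projections, the *conductance* $E(P)/\operatorname{vol}(P)$ lies in $[0,1]$. Up to constants, it is the fraction of the squared mass in the slabs through this block that lies outside the block.

Let $h_k(\mathcal T)$ be the least possible maximum conductance of $k$ such tuples that are mutually orthogonal in each mode. They need not exhaust the space. Define $h_k(G)$ likewise, using $k$ disjoint nonempty vertex sets. In both cases, set $h_k=1$ if no such family exists.

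**Theorem 3.** *Let $G$ be the graph of frames that satisfy (4). For all $1\le k'\le k$,*

$$\lambda_k(G)\asymp\lambda_k(\mathcal T),\qquad h_k(G)\lesssim h_k(\mathcal T),\qquad h_{k'}(\mathcal T)\lesssim\frac{k}{k-k'+1}\,h_k(G).$$

*Proof.* In each inequality we may assume that the right side is below a small constant, since the left side is at most 2.

By (3), (4) and Lemma 2(a),

$$E_G(f_Z)\lesssim E(Z),\qquad \operatorname{vol}_G(f_Z)^{1/2}\ge\operatorname{vol}(Z)^{1/2}-O(E(Z)^{1/2}).$$

So the linear map $Z\mapsto f_Z$ is injective on the span of the first $k$ eigenvectors, and its image has Rayleigh quotients $\lesssim\lambda_k(\mathcal T)$. The min–max principle gives $\lambda_k(G)\lesssim\lambda_k(\mathcal T)$. The reverse inequality follows in the same way from the map $f\mapsto M_f$ and Lemma 2. That direction holds for arbitrary frames.

Let $P_1,\dots,P_k$ be mutually orthogonal. The sets $A_r=\{y:f_{P_r}(y)>1/2\}$ are disjoint. Since $\min(q,1-q)\le2q(1-q)$ on $[0,1]$,

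$$\delta(P_r,1_{A_r})\le2\delta(P_r,f_{P_r})\lesssim E(P_r).$$

Now (3) and Lemma 2(a) give $h_k(G)\lesssim h_k(\mathcal T)$.

Conversely, let $B_1,\dots,B_k$ be disjoint sets of conductance at most $h$. Put $Z_r=M_{B_r}$ and $a_r=1/\operatorname{vol}(B_r)$. By Lemmas 2(b) and 5, some grading satisfies $\sum_ra_r\widehat\delta(Z_r,1_{B_r})\lesssim kh$. This bounds the weighted sums of both terms in (10).

Apply Lemma 6(a) in each mode and level, with the weights $a_r$. We obtain mutually orthogonal tuples of projections $Q_r$ such that

$$\sum_ra_re_r\lesssim kh,\qquad\text{where } e_r=\sum_n\|(Q_r^{(n)}-Z_r^{(n)})\mathcal T\|^2 .$$

Put $h'=kh/(k-k'+1)$. At least $k'$ indices satisfy $e_r\lesssim h'\operatorname{vol}(B_r)$. For these, Lemma 2 gives $E(Q_r)\lesssim h'\operatorname{vol}(B_r)$ and, as $h'$ is small, $\operatorname{vol}(Q_r)\gtrsim\operatorname{vol}(B_r)$. None of their components is zero, since that would force $E(Q_r)\ge\operatorname{vol}(Q_r)/(N-1)$. ∎

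We combine this with the following results for weighted graphs, where $k\ge2$.

- Lee, Oveis Gharan, and Trevisan (2014) prove $\lambda_k/2\le h_k\lesssim k^2\sqrt{\lambda_k}$. For each fixed $\eta\in(0,1)$, they also prove $h_{\lceil(1-\eta)k\rceil}\le C_\eta\sqrt{\lambda_k\log k}$.
- Kwok et al. (2013) prove $h_2\sqrt{\lambda_k}\lesssim k\lambda_2$.
- Arora, Rao, and Vazirani (2009) find in polynomial time a cut of conductance $O(\sqrt{\log|V|})\,h_2$.

**Corollary 1.** *For every real tensor of order $N\ge3$ and full multilinear rank, and every $k\ge2$,*

$$\lambda_k\ \lesssim\ h_k\ \lesssim\ \min\Big\{\sqrt{\lambda_{2k}\log k},\ \ k^3\sqrt{\lambda_k}\Big\},\qquad h_2\sqrt{\lambda_k}\lesssim k\lambda_2 .$$

*If $\min_nI_n\ge2$, two mutually orthogonal blocks of conductance $O(\sqrt{\log d})\,h_2+\varepsilon$ can be found with high probability. For a unit tensor, the time is polynomial in $d$, $1/\varepsilon$ and $s=\max_n\|\Sigma_n^{-1}\|_2$.*

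*Proof.* Apply the graph inequalities to $G$ and use Theorem 3. For the logarithmic bound, pass from $2k$ eigenvalues to $\lceil3k/2\rceil$ vertex sets, and from these to $k$ blocks.

For the algorithm, use the computed frames of Theorem 1. Since $\|Z\|^2\le s^2\operatorname{vol}(Z)$, the proof of Theorem 3 gives $h_2(G)\lesssim h_2(\mathcal T)+\gamma s^2$. Take $\gamma=c\varepsilon/(s^2\sqrt{\log d})$.

The graph has $O(d^4)$ vertices. Find a cut by the algorithm of Arora, Rao, and Vazirani, and round its two sides as in Theorem 3. That rounding does not use (4), and a random grading is suitable with probability at least $1/2$ by Markov's inequality. If the conductance of the cut exceeds a small constant, any two blocks suffice. ∎

## 5 Variants of BBTD

**Coupled Modes.** Suppose that $\mathcal T$ is symmetric, as a cumulant tensor is. Then Theorem 2 also holds with one orthogonal factor matrix shared by all modes.

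To see this, take the output $Q$ and use its first resolution in every mode. Given $m\ne n$, choose a third mode $l$. By symmetry, both $\mathcal T\times_mQ_r^{(1)}$ and $\mathcal T\times_nQ_r^{(1)}$ lie within $E(Q_r)^{1/2}$ of $\mathcal T\times_lQ_r^{(2)}$. By (2), the error grows by at most a constant factor.

**Nonorthogonal Factors.** Call $\mathcal T$ *balanced* if $\Sigma_n^2=\mathbf I/I_n$ for every $n$. This is the normal form sought by alternately whitening the modes (Verstraete, Dehaene, and De Moor 2003). For balanced tensors, the next theorem answers **Q3**.

**Theorem 4.** *Let $\mathcal T$ be balanced, of order $N\ge3$. Let $\mathcal T'$ have an exact $R$-term BTD with arbitrary nonsingular factor matrices. Then $\mathcal T$ has an orthogonal decomposition $Q$ with the same block sizes such that*

$$\operatorname{err}(Q)\lesssim\|\mathcal T-\mathcal T'\|^2 .$$

*Hence, for balanced tensors, Theorem 2 holds with $\operatorname{opt}_R$ replaced by the infimum of $\|\mathcal T-\mathcal T'\|^2$ over all such $\mathcal T'$.*

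*Proof.* Put $\eta=\|\mathcal T-\mathcal T'\|^2$. The factors of $\mathcal T'$ give direct sums $\mathbb R^{I_n}=\bigoplus_rA_r^{(n)}$, with the $r$th term in $\bigotimes_nA_r^{(n)}$. For $S\subseteq\{1,\dots,R\}$, let $P_S^{(n)}$ be the orthogonal projection onto $\sum_{r\in S}A_r^{(n)}$. Put $X_S^{(n)}=2P_S^{(n)}-\mathbf I$. For $m\ne n$, set

$$a_{mn}=\|(\mathbf I-P_S^{(m)})(\mathbf I-P_{S^c}^{(n)})\mathcal T\|^2,\qquad b_{mn}=\|P_S^{(m)}P_{S^c}^{(n)}\mathcal T\|^2 .$$

The first product of projections annihilates every term of $\mathcal T'$, so $a_{mn}\le\eta$. Balance gives

$$b_{mn}-a_{mn}=\frac{\operatorname{rank}P_S^{(m)}}{I_m}-\frac{\operatorname{rank}P_S^{(n)}}{I_n}.$$

Thus $b_{mn}+b_{nm}=a_{mn}+a_{nm}\le2\eta$, and

$$\|(X_S^{(m)}+X_{S^c}^{(n)})\mathcal T\|^2=4(a_{mn}+b_{mn})\le12\eta .$$

The triangle inequality, applied through a third mode, now gives

$$E(X_S)\lesssim\eta,\qquad \|X_S^{(n)}+X_{S^c}^{(n)}\|^2\lesssim I_n\eta. \tag{15}$$

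Choose $S$ uniformly. Let $\chi_r=1$ for $r\in S$ and $\chi_r=-1$ otherwise. Expand $X_S=\sum_J\widehat X_J\prod_{r\in J}\chi_r$, and put $M_r=\widehat X_{\{r\}}$. Parseval's identity and (15) give

$$\sum_rE(M_r)\lesssim\eta. \tag{16}$$

It remains to approximate the $M_r$ by a resolution. Fix a mode, write $q=I_n$, and let $\tau_r=\dim A_r^{(n)}$. The difference

$$\tfrac12(X_{S\cup\{r\}}-X_{S\setminus\{r\}})=P_{S\cup\{r\}}-P_{S\setminus\{r\}}$$

is a projection of rank $\tau_r$, and its mean is $M_r$. Hence $0\preceq M_r\preceq\mathbf I$ and $\operatorname{tr}M_r=\tau_r$. Parseval's identity for these differences, and for $X_S$ itself, gives

$$\sum_J|J|\,\|\widehat X_J\|^2=\sum_r\tau_r=q=\sum_J\|\widehat X_J\|^2 .$$

So the Fourier weight in degrees at least two is at most $\|\widehat X_\emptyset\|^2$. By (15), $\|\widehat X_\emptyset\|^2\lesssim q\eta$. Therefore

$$\ell:=\sum_r\operatorname{tr}(M_r-M_r^2)=q-\sum_r\|M_r\|^2\lesssim q\eta .$$

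Put $Y=\sum_r\chi_rM_r$. Since $A\mapsto\operatorname{tr}A^{1/2}$ is concave and $X_S$ is an orthogonal matrix,

$$\|[M_1\ \cdots\ M_R]\|_*=\operatorname{tr}(\mathbb EY^2)^{1/2}\ge\mathbb E\|Y\|_*\ge\mathbb E\langle Y,X_S\rangle=q-\ell .$$

Let $V_r$ consist of orthonormal eigenvectors for the $\tau_r$ largest eigenvalues of $M_r$. Let $\beta_r$ be the sum of the remaining eigenvalues. It also equals the sum of $1-s$ over the selected eigenvalues $s$. If $s_0$ is the least selected eigenvalue, then

$$\operatorname{tr}(M_r-M_r^2)\ge s_0\beta_r+(1-s_0)\beta_r=\beta_r .$$

It follows that

$$\sum_r\|V_rV_r^T-M_r\|^2\le\sum_r\|V_rV_r^T-M_r\|_*\le2\ell .$$

The square matrix $V=[V_1\ \cdots\ V_R]$ has the same singular values as $[V_1V_1^T\ \cdots\ V_RV_R^T]$. So $\|V\|_*\ge q-3\ell$. An orthogonal polar factor $U=[U_1\ \cdots\ U_R]$ of $V$ then satisfies $\|U-V\|^2=2q-2\|V\|_*\le6\ell$.

The projections $Q_r=U_rU_r^T$ form a resolution with ranks $\tau_r$, and $\sum_r\|Q_r-M_r\|^2\lesssim q\eta$. By balance, $\sum_r\|(Q_r^{(n)}-M_r^{(n)})\mathcal T\|^2\lesssim\eta$. Do this in every mode and combine with (16) and (2). ∎

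**Remark 3.** Some hypothesis such as balance is needed. If $u$ and $v$ are linearly independent and not orthogonal, then $u\circ u\circ u+v\circ v\circ v$ has a unique exact two-term BTD, and it is not orthogonal. Balancing a tensor also changes the norm in which the error is measured.

## 6 Examples

Two examples of order three show the limits of Corollary 1.

**The factor $\sqrt{\log k}$ is necessary.** We embed the noisy hypercube used by Lee, Oveis Gharan, and Trevisan (2014). Let $k\ge8$ and $\eta=2/\log k$. Let $p(x,y)$ be the law of uniform vectors $x,y\in\{\pm1\}^{2k}$ whose coordinate pairs are independent, each with correlation $1-\eta$. With $\mathbf e$ denoting standard basis vectors, put

$$\mathcal T=\sum_{x,y}\sqrt{p(x,y)}\ \mathbf e_x\circ\mathbf e_y\circ\mathbf e_{(x,y)} .$$

For linear $f$, the diagonal tuple with entries $f(x)$, $f(y)$, $f(x)$ has Rayleigh quotient $2\eta/3$. Hence $\lambda_{2k}\le\eta$.

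Among any $k$ mutually orthogonal tuples of nonzero projections, some $P$ has

$$\mu=\tfrac12\big(\|P^{(1)}\mathcal T\|^2+\|P^{(2)}\mathcal T\|^2\big)\le1/k .$$

Let $f$ and $g$ be the diagonals of $P^{(1)}$ and $P^{(2)}$. They take values in $[0,1]$. The two-function hypercontractive inequality (O'Donnell 2014) gives

$$\langle P^{(1)}\mathcal T,P^{(2)}\mathcal T\rangle=\mathbb Ef(x)g(y)\le\|f\|_{L^{2-\eta}}\|g\|_{L^{2-\eta}}\le\mu^{1+\eta/2}\le\mu/e .$$

Thus $E(P)\ge\mu$, while $\operatorname{vol}(P)\lesssim\mu+E(P)$. So $h_k\gtrsim1$, although $\lambda_{2k}\le2/\log k$.

**The index $2k$ cannot be lowered to $k$.** For $k\ge3$, let $\phi_1,\dots,\phi_k$ be the projections of the standard basis of $\mathbb R^k$ onto the hyperplane of zero-sum vectors. They form a frame of that hyperplane. Let $\mathcal T$ be the normalization of $\sum_y\phi_y\circ\phi_y\circ\phi_y$.

Before normalization, $\widetilde{\mathcal T}$ is the unit diagonal tensor projected onto the hyperplane in each mode. This removes squared norm at most $3/k$. By symmetry, the three vertices with a given index $y$ form a set of conductance $O(1/k)$. Hence $\lambda_k(\mathcal T)\lesssim\lambda_k(G)\lesssim1/k$. Yet each mode has dimension $k-1$, so $k$ blocks do not exist.

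## 7 Concluding Remarks

For real tensors of fixed order at least three and full multilinear rank, approximate BBTD with orthogonal factors reduces to graph partitioning. The reduction gives a constant-factor algorithm for every number of terms, up to an additive $\varepsilon$. It also shows that the small eigenvalues of the BBTD equations measure the number of nearly decoupled blocks, with no dependence on the dimensions. For balanced tensors, the algorithm competes with all nonsingular factor matrices.

The results are theoretical: we have not optimized $C_N$ or the running time, and we report no experiments. We do not know whether the dependence on $1/\varepsilon$ can be made polylogarithmic. We also do not know whether a constant ratio is possible for nonorthogonal factors when the tensor is not balanced.
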